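# Filtered Small Area Estimation: A Sharp Separation Threshold for Efficiency under Heavy Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust methods for the Fay–Herriot model are often justified by assuming that outlying areas are well separated from the rest. This paper determines how much separation is needed. Consider $m$ areas with bounded covariates and sampling variances, and parameters in a known compact set. Let a constant fraction of the areas have arbitrary means at least $r\sqrt{\log m}$ sampling standard errors from the regression surface, and let a fraction at most $1/(\sqrt m\log m)$ be arbitrarily misrecorded. The minimax rate for the model parameters is then $m^{-\kappa(r)+o(1)}$, where
$$\kappa(r)=\int_0^r(1-\pi^2t^2/4)_+^{1/2}\,dt .$$
One estimator attains this rate without knowing $r$. For $r>2/\pi$ and interior parameter values, it is as efficient as maximum likelihood applied to the uncontaminated areas alone. For $r<2/\pi$, no estimator is uniformly $\sqrt m$-consistent. If misrecording is excluded, the lower bound is proved with $\kappa$ multiplied by a factor below $7/6$, which tends to one as the largest admissible random effect variance grows. For $r>2\sqrt2/\pi$ and no misrecording, we also obtain confidence sets whose undercoverage is $o(m^{-1})$ in regular areas and zero in outlying ones.

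## 1 Introduction

When a survey samples few units in each area, the direct estimates are usually improved by shrinking them toward a regression fit. The standard model (Fay and Herriot, 1979) is
$$y_i\mid\theta_i\sim N(\theta_i,D_i),\qquad \theta_i\sim N(x_i^\top\beta,A),\qquad i=1,\dots,m,\tag{1}$$
with known $D_i$ and unknown $\psi=(\beta^\top,A)^\top$. All information shared between areas passes through the estimate of $\psi$. Outlying areas that distort this estimate therefore damage inference everywhere.

Robust estimators were proposed by Sinha and Rao (2009) and Sugasawa (2020). Kurisu, Ishihara and Sugasawa (2021) used the $\gamma$-divergence with a data-driven $\gamma$ and analyzed it when a positive fraction of the $\theta_i$ is contaminated. Following Fujisawa and Eguchi (2008), they bound the bias by the overlap between the two groups. Their method is efficient without outliers. With outliers it selects $\gamma>0$, and its coverage bound contains a term of order $\gamma$. They leave second-order theory under contamination open. Their analysis also raises a more basic question: how far away must outlying areas be before they cost nothing?

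This paper makes three contributions. First, for the model of Section 2.1 with heavy contamination, the critical distance is $(2/\pi)\sqrt{D_i\log m}$. At this distance, far more than $\sqrt m$ outlying areas can have direct estimates in the middle of the regular ones. We cancel their contribution in expectation by a uniformly small modification of a trimmed score. Second, we find the exact minimax exponent at every smaller distance and attain it adaptively. Exactness at a fixed range of $A$ uses the $o(m^{-1/2})$ fraction of misrecorded areas that the model permits; without it, the bounds meet as that range grows. Third, above explicit separation thresholds, we extend the second-order theory of mean squared errors and intervals to the regular areas of a contaminated population.

The closest results concern null distributions in multiple testing. Jin and Cai (2007), Cai and Jin (2010) and Kotekal and Gao (2024) use Fourier methods without a separation assumption, and obtain logarithmic rates under heavy contamination. Wang, Chai and Gao (2026) treat adaptive intervals in that setting. Carpentier and Verzelen (2019) determine separation distances for testing sparsity up to constant factors, using a truncated Gaussian Fourier kernel among other tools. Here those constants determine the polynomial rate. A kernel of their type leads to the exponent $\min(r,1)/2$, which is smaller than $\kappa(r)$ for $0<r<1$. Armstrong, Kolesár and Plagborg-Møller (2022), Kim and Sen (2026) and Xie (2026) study intervals under nonnormal priors, with coverage averaged over the whole prior. To our knowledge, the threshold $2/\pi$ and the exponent $\kappa$ are new.

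## 2 Filtered small area estimation

### 2.1 Fay–Herriot models with outlying areas

Independently over $i$, area $i$ is of one of three unobserved types.

- With probability $\rho=1-\omega-\varepsilon$ it is *regular* and follows (1).
- With probability $\omega$ it is *outlying*. Then $y_i\mid\theta_i\sim N(\theta_i,D_i)$, and $\theta_i$ has an arbitrary law $\delta_i$ on $\{\theta:|\theta-x_i^\top\beta|\ge\Delta\sqrt{D_i}\}$.
- With probability $\varepsilon$ it is *misrecorded*, and $y_i$ has an arbitrary law.

The last two types correspond to the representative and nonrepresentative outliers of Chambers (1986). For known $\omega_0\in(0,1)$ and $b\in[0,1/2)$, we assume
$$\omega\le\omega_0m^{-b},\qquad \varepsilon\le\varepsilon_m=1/(\sqrt m\log m),\tag{2}$$
and put $T=\{(1-2b)\log m\}^{1/2}$. Heavy contamination is the case $b=0$. The parameter space is $\Psi$, and $\omega,\varepsilon,\Delta,\delta_i$ are unknown.

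To see the difficulty, take $b=0$, $D_i=1$, $\beta=0$ and $V=A+1$. The $\gamma$-divergence estimating function for $A$ is proportional to $e^{-\gamma y^2/(2V)}\{y^2-V/(1+\gamma)\}$. For fixed $\gamma>0$, its mean at $\theta=r\sqrt{\log m}$ is $m^{-r^2\gamma/\{2(V+\gamma)\}+o(1)}$, by a Gaussian integral. This is $o(m^{-1/2})$ only if $r^2\ge1+V/\gamma$. For $A=1$ and $\gamma=0.1$, that requires $r\ge4.58$, whereas $2/\pi\approx0.64$.

### 2.2 Filtered estimating equations

For large $S$, let $J_S=\lfloor2S/\pi\rfloor-1$ and $c_j=(S^2-\pi^2j^2/4)^{1/2}$. For $0\le J\le J_S$, define
$$F_{S,J}(\xi)=\frac1{N_{S,J}}\prod_{j=1}^J\cosh\sqrt{c_j^2-\xi^2},\qquad N_{S,J}=\prod_{j=1}^J\cosh c_j,$$
and
$$K_S(\Delta)=\int_0^\Delta(S^2-\pi^2t^2/4)_+^{1/2}dt=S^2\kappa(\Delta/S).$$
The function $K_S$ is $S$-Lipschitz and equals $S^2/2$ for $\Delta\ge2S/\pi$.

Each factor of $F_{S,J}$ is a continuous Dolph–Chebyshev window (van der Maas, 1954). Building band-limited multipliers as products is also classical (Ingham, 1934). What matters here is the choice of the $c_j$.

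**Proposition 1.** *Write $F=F_{S,J}$, $N=N_{S,J}$ and $v=\sum_{j\le J}c_j^{-1}$. The following hold as $S\to\infty$.*

*(a) $F$ is even and entire, $|F|\le1$ on $\mathbb R$, and $|F(z)|\le2^Je^{J|\operatorname{Im}z|}$.*

*(b) $|F(\xi)|\le N^{-1}e^{(S^2-\xi^2)_+/2}$ on $\mathbb R$, and $\log N\ge K_S(J)-2S$.*

*(c) $v\le1$, and $F(\xi)=e^{-(v+o(1))\xi^2/2}$ uniformly in $J$ and $|\xi|\le S^{1/4}$.*

*(d) If $J=J_S$, then $v\to1$ and $|F(\xi)|\le\exp\{-(1-CS^{-1/4})\min(\xi^2,S^2)/2\}$ on $\mathbb R$.*

For $h\in C_c^\infty(\mathbb R)$, let $\hat h(\xi)=\int h(y)e^{-\mathrm i\xi y}dy$. Its filtered version with multiplier $k$ is
$$Q_{k,S}h(y)=\frac1{2\pi}\int_{-S}^S\hat h(\xi)k(\xi)e^{\xi^2/2+\mathrm i\xi y}d\xi .$$
Fix a smooth $w:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. We use two sets of features, indexed by $l=0,1,2$.

The *pilot features* $G_J=(G_{J0},G_{J1},G_{J2})^\top$ are
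$$G_{Jl}=Q_{k,T}[y^lw(y)],\qquad k=F_{T,J}.$$
The *efficient features* are
$$H_l=Q_{k,S}[y^lw(y/\sqrt S)],\qquad k(\xi)=F_{\lambda S,J_{\lambda S}}(\lambda\xi),\quad\lambda=1+S^{-1/5}.$$
The default level is $S=T$. For second-order accuracy we use $S=T_2=\{2(1-b)\log m\}^{1/2}$.

**Proposition 2.** *Let $Z\sim N(0,1)$ and $N_J=N_{T,J}$.*

*(a) $\|G_J\|_\infty\le Ce^{T^2/2}/N_J$. Moreover, $|EG_J(\vartheta+Z)|\le C/N_J$ for $|\vartheta|\ge J+1$, and for all $\vartheta$ if $J=0$.*

*(b) $\sup_y|H_l(y)-y^lw(y/\sqrt S)|\to0$, and $EH_l(\vartheta+Z)=o(e^{-S^2/2})$ uniformly in $|\vartheta|\ge2\lambda^2S/\pi+\sqrt S$.*

Part (b) is the source of efficiency. The filter barely changes the trimmed moments, but it makes their means negligible from distance $(2/\pi+o(1))S$ onward.

Put $Y_i=y_i/\sqrt{D_i}$, $\mu_i=x_i^\top\beta/\sqrt{D_i}$ and $a_i=A/D_i$. Let $E_\psi$ denote expectation under $Y_i\sim N(\mu_i,1+a_i)$. The likelihood score of (1) is
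$$\dot\ell_i=\sum_{l=1}^2d_{il}(Y_i^l-E_\psi Y_i^l),\qquad d_{i1}=\partial_\psi\frac{\mu_i}{1+a_i},\quad d_{i2}=-\partial_\psi\frac1{2(1+a_i)}.$$
We replace it by
$$U_i(\psi)=\sum_{l=1}^2d_{il}\left\{H_l(Y_i)-H_0(Y_i)\frac{E_\psi H_l(Y_i)}{E_\psi H_0(Y_i)}\right\},\qquad\bar U=\frac1m\sum_iU_i .$$
This has mean exactly zero in regular areas. The denominators tend to one by Proposition 2(b).

### 2.3 Adaptation of the tuning parameter

Let $\eta=(\psi,\rho)$. For $0\le J\le J_T$, let $\hat\eta_J$ minimize
$$\sum_i|G_J(Y_i)-\rho E_\psi G_J(Y_i)|^2\quad\text{over }\Psi\times[(1-\omega_0)/2,\,1].$$
Set $\sigma_J=m^{-b}\log m/N_J$, which decreases in $J$, and $\sigma=\sigma_{J_T}$. Following Lepski (1990), choose the largest $J$ for which
$$|\hat\eta_J-\hat\eta_j|\le2\sigma_j\quad\text{for all }j\le J,$$
and call the result $\tilde\eta=(\tilde\psi,\tilde\rho)$. The final estimator is
$$\hat\psi\in\operatorname{argmin}\{|\bar U(\psi)|:\psi\in\Psi,\ |\psi-\tilde\psi|\le4\sigma\}.\tag{3}$$
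It does not depend on $\Delta$.

## 3 Asymptotic properties

We assume the following throughout.

**Condition 1.** The $D_i$ are fixed and $0<D_L\le D_i\le D_U<\infty$.

**Condition 2.** The $x_i\in\mathbb R^p$ are fixed and uniformly bounded, $p$ is fixed, and the smallest eigenvalue of $m^{-1}\sum_ix_ix_i^\top$ is bounded away from zero.

**Condition 3.** $\Psi=\mathcal B\times[A_L,A_U]$, where $\mathcal B$ is a compact box with nonempty interior and $0<A_L<A_U$.

Let $\mathcal P(\Delta)$ be the class of models in Section 2.1 satisfying (2), and let $\mathcal P_0(\Delta)$ be its subclass with $\varepsilon=0$. Constants may depend on Conditions 1–3 and on $\omega_0,b,w$.

### 3.1 Properties under correct specification or sufficient separation

Let $R_i$ indicate that area $i$ is regular, and let $\mathcal I=m^{-1}\sum_iE_\psi\dot\ell_i\dot\ell_i^\top$.

**Theorem 1.** *Let $S\in\{T,T_2\}$ and fix $\psi$ in the interior of $\Psi$. Along any sequence of models in $\mathcal P(\Delta_m)$ with $\liminf\Delta_m/S>2/\pi$,*
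$$\hat\psi-\psi=(m\rho\,\mathcal I)^{-1}\sum_{i=1}^mR_i\dot\ell_i(\psi)+o(m^{-1/2})\tag{4}$$
*in $L^n$ for every $n<\infty$. In particular, $(m\rho\,\mathcal I)^{1/2}(\hat\psi-\psi)$ is asymptotically standard normal.*

Expansion (4) is that of maximum likelihood for a statistician who is told which areas are regular. The theorem covers the uncontaminated model, because separation is no restriction when $\omega=0$.

### 3.2 Properties under arbitrary separation

**Theorem 2.** *There is a constant $C$ such that, for all large $m$ and all $\Delta\ge0$,*
$$m^{-b}e^{-K_T(\Delta)-CT}\le\inf_{\check\psi}\sup_{\mathcal P(\Delta)}E|\check\psi-\psi|\le\sup_{\mathcal P(\Delta)}E|\hat\psi-\psi|\le m^{-b}e^{-K_T(\Delta)+CT}.$$
*Without misrecording,*
$$\inf_{\check\psi}\sup_{\mathcal P_0(\Delta)}E|\check\psi-\psi|\ge m^{-b}e^{-(1+\tau)K_T(\Delta)-CT},\qquad\tau=\frac{D_U}{6D_U+12A_U}.$$
*The infima are over all estimators, and both lower bounds hold for each coordinate of $\psi$.*

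For $\Delta=rT$, the minimax rate over $\mathcal P(\Delta)$ is thus $m^{-b-(1-2b)\kappa(r)+o(1)}$. Explicitly,
$$\kappa(r)=\frac{\arcsin s+s\sqrt{1-s^2}}{\pi},\qquad s=\min(\pi r/2,1).$$
For example, $\kappa(0.2)\approx0.197$ and $\kappa(0.4)\approx0.372$. We have $\kappa(r)<1/2$ exactly when $r<2/\pi$, so the constant in Theorem 1 with $S=T$ cannot be lowered.

Excluding misrecording does not yield a smaller constant valid for all $\Psi$. Indeed, for every $r<2/\pi$ we have $(1+\tau)\kappa(r)<1/2$ once $A_U/D_U$ is a large enough constant.

### 3.3 Mean squared errors and confidence sets

Let $V_i=A+D_i$. The posterior mean and standard deviation under (1) are
$$\tilde\theta_i(\psi)=y_i-(D_i/V_i)(y_i-x_i^\top\beta),\qquad s_i(A)=(AD_i/V_i)^{1/2}.$$
Put $\hat\theta_i=\tilde\theta_i(\hat\psi)$ and $M_k=\sum_jx_jx_j^\top/V_j^k$, and define
$$v_A=\frac2{\sum_jV_j^{-2}},\qquad b_A=-\frac{v_A}2\operatorname{tr}(M_1^{-1}M_2),\qquad g_i=\frac{D_i^2}{V_i^2}\Big(x_i^\top M_1^{-1}x_i+\frac{v_A}{V_i}\Big).$$
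Under (1), $v_A$ and $b_A$ are the leading variance and bias of the maximum likelihood estimator of $A$, and $g_i$ is the second-order term of the mean squared error (Prasad and Rao, 1990; Datta and Lahiri, 2000).

Let $z=z_{\alpha/2}$ be the upper $\alpha/2$ normal quantile. We correct the critical value in the manner of Diao et al. (2014), using
$$\Lambda_i(\psi)=\frac{g_i}{2s_i^2}-b_A\frac{s_i'}{s_i}+\frac{v_A}2\Big\{z^2\Big(\frac{s_i'}{s_i}\Big)^2-\frac{s_i''}{s_i}\Big\}.$$
Let $I_i^B$ be the interval $\hat\theta_i\pm z\{1+\Lambda_i(\hat\psi)/\tilde\rho\}s_i(\hat A)$, and let $I_i^D$ be the direct interval $y_i\pm z\sqrt{D_i}$. With $\mathcal N_i=[-\sqrt{SD_i},\sqrt{SD_i}]$, define
$$I_i=(I_i^B\cap\mathcal N_i)\cup(I_i^D\setminus\mathcal N_i).$$

**Theorem 3.** *Under the assumptions of Theorem 1, the following hold uniformly in $i$.*

*(a) $E\{(\hat\theta_i-\theta_i)^2\mid R_i=1\}=s_i^2+g_i/\rho+o(m^{-1})$.*

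*(b) Given that area $i$ is outlying, $I_i$ has coverage exactly $1-\alpha$ for large $m$, and equals $I_i^D$ with probability tending to one. Given that it is regular, $I_i$ has coverage at least $1-\alpha-o(m^{-1/2})$, and equals $I_i^B$ with probability tending to one.*

*(c) If $S=T_2$ and $\varepsilon=0$, then $E\hat A=A+b_A/\rho+o(m^{-1})$, and the coverage in a regular area is at least $1-\alpha-o(m^{-1})$.*

The larger separation in (c) is needed for its bias statement.

**Proposition 3.** *Suppose that $\limsup\Delta_m/T_2<2/\pi$. Let $\psi$ be interior, with $A/D_U$ large enough in terms of this limit. Then no estimator of $A$ has both variance and bias $O(m^{-1})$ uniformly over the models in $\mathcal P_0(\Delta_m)$ with parameter in a neighborhood of $\psi$.*

## 4 Discussion

Contamination of the area means can be removed more effectively than its overlap with the regular observations suggests. The reason is that it is observed through known Gaussian noise.

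The results have several limits. For $\varepsilon=0$ and a fixed range of $A$, the exponent is determined only up to the factor $1+\tau$ in $K_T$; this factor is $19/18$ when $A_U=D_U$. The lower bounds let $\delta_i$ depend on $(x_i,D_i)$, so they cover a common $\delta$ when these are the same for all areas. The estimator adapts to $\Delta$ but takes $b$ as given. Finally, the errors decay slowly in $T$, and we make no claim about performance at moderate $m$.

## Supplementary Material

## S1 Proofs for Section 2

### S1.1 Proof of Proposition 1

(a) The function $\cosh\sqrt u$ is entire in $u$, increases for $u\ge0$, and has modulus at most one for $u\le0$. This gives the first claims. For the last, use $\cosh c\ge e^c/2$ and
$$(\operatorname{Re}\sqrt{c^2-z^2})^2=\tfrac12\{|c^2-z^2|+\operatorname{Re}(c^2-z^2)\}\le c^2+(\operatorname{Im}z)^2 .$$

(b) Put $R^2=(S^2-\xi^2)_+$. Since $|\cosh\sqrt u|\le e^{\sqrt{u_+}}$,
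$$\log|NF(\xi)|\le\sum_{j\ge1}(R^2-\pi^2j^2/4)_+^{1/2}\le\int_0^\infty(R^2-\pi^2t^2/4)_+^{1/2}dt=R^2/2 .$$
Also, $\log N\ge\sum_{j\le J}c_j-J\log2\ge K_S(J)-2S$.

(c) For $\xi^2\le c_j^2$,
$$\log\frac{\cosh c_j}{\cosh\sqrt{c_j^2-\xi^2}}=\int_0^{\xi^2}\frac{\tanh\sqrt{c_j^2-u}}{2\sqrt{c_j^2-u}}\,du.\tag{S1}$$
All $c_j^2$ are at least $S$. Hence the integrand is $(1+o(1))/(2c_j)$ uniformly when $\xi^2\le S^{1/2}$. Moreover, $v\le\int_0^{2S/\pi}(S^2-\pi^2t^2/4)^{-1/2}dt=1$.

(d) Part (b) gives $|F(\xi)|\le\exp\{4S-\min(\xi^2,S^2)/2\}$, which suffices when $\xi^2\ge S^{3/2}$. For smaller $\xi$, keep only the factors with $c_j^2\ge2S^{3/2}$, say $j\le J'$; the other normalized factors have modulus at most one. For the retained factors, the integrand in (S1) is at least $\tanh(S^{3/4})/(2c_j)$, and
$$\sum_{j\le J'}c_j^{-1}\ge\frac2\pi\arcsin\frac{\pi J'}{2S}\ge1-CS^{-1/4}.$$
Both claims follow. ∎

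### S1.2 Proof of Proposition 2

For $Y\sim N(\mu,1+a)$ with $a\ge0$,
$$EQ_{k,S}h(Y)=\frac1{2\pi}\int_{-S}^S\hat h(\xi)k(\xi)e^{-a\xi^2/2+\mathrm i\xi\mu}d\xi.\tag{S2}$$
Suppose that $h$ is supported in $[-L,L]$, and that $k$ is entire with $|k(z)|$ at most a constant times $e^{J|\operatorname{Im}z|}$. By the Paley–Wiener theorem, $\hat hk$ is the transform of a smooth function supported in $[-L-J,L+J]$. Hence
$$|EQ_{k,S}h(\vartheta+Z)|\le\sup_{|\xi|\ge S}|k(\xi)|\int_{|\xi|>S}|\hat h|\qquad(|\vartheta|\ge L+J).\tag{S3}$$
Part (a) follows from Proposition 1(a,b), (S2) and (S3).

For (b), Proposition 1(d) and the choice of $\lambda$ give $|k(\xi)|\le e^{-\min(\xi^2,S^2)/2}$ for large $S$. Thus $q(\xi)=k(\xi)e^{\xi^2/2}1\{|\xi|\le S\}$ satisfies $|q|\le1$.

By Proposition 1(c,d), $q(\xi)\ge1-o(1)\xi^2$ for $|\xi|\le S^{1/4}/2$. Elsewhere, $|1-q|\le2\le8S^{-1/2}\xi^2$. So $|1-q(\xi)|\le o(1)\xi^2$ uniformly on $\mathbb R$.

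For $h=y^lw(y/\sqrt S)$, scaling gives $\int\xi^2|\hat h|=O(S^{(l-2)/2})=O(1)$. Fourier inversion now gives the first claim. The second follows from (S3), because $k$ has type at most $2\lambda^2S/\pi$ and $\int_{|\xi|>S}|\hat h|=O(S^{-2})$. ∎

## S2 Proofs for Section 3

An event has *overwhelming probability* if its complement has probability $O(m^{-n})$ for every $n$, uniformly over the models considered.

### S2.1 The pilot estimator

Let $\mu_*$ bound all $|\mu_i|$ over $\Psi$, and put $J_*=\min\{J_T,\lfloor(\Delta-\mu_*-1)_+\rfloor\}$.

**Lemma S1.** *Over $\mathcal P(\Delta)$, and uniformly in $\Delta$, we have $|\tilde\eta-\eta|\le3\sigma_{J_*}$ with overwhelming probability.*

*Proof.* We first establish identifiability. Consider the map
$$(\rho,\mu,t)\mapsto\rho\int w(y)(1,y,y^2)^\top\phi(y;\mu,t)\,dy,\tag{S4}$$
where $\phi(\cdot;\mu,t)$ is the $N(\mu,t)$ density. Writing $\rho\phi(y;\mu,t)=e^{\alpha_0+\alpha_1y+\alpha_2y^2}$ is a smooth, invertible change of coordinates. In these coordinates, (S4) is the gradient of $\int we^{\alpha_0+\alpha_1y+\alpha_2y^2}dy$, whose Hessian is positive definite. So (S4) is bi-Lipschitz on compact subsets of $\{\rho>0,t>0\}$.

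Let $\Gamma_J(\mu,a)$ be the mean of $G_J$ under $N(\mu,1+a)$. By (S2) and Proposition 1(a), its derivatives of each order are bounded uniformly in $J$ and $m$. By Proposition 1(c) and dominated convergence, $\rho\Gamma_J(\mu,a)$ differs from (S4) at $t=a+v$ by $o(1)$ in $C^1$, uniformly in $J$.

Thus $\rho\Gamma_J$ is uniformly bi-Lipschitz on the relevant box. With $f_i(\eta)=\rho\Gamma_J(\mu_i,a_i)$, Conditions 1–3 give
$$m^{-1}\sum_i|f_i(\eta')-f_i(\eta)|^2\ge c|\eta'-\eta|^2.\tag{S5}$$

Now take $J\le J_*$. Put $e_i=G_J(Y_i)-f_i(\eta)$ and $B_J=e^{T^2/2}/N_J$. Proposition 1(b) at $\xi=0$ gives $B_J\ge1$. By Proposition 2(a) and (2),
$$|e_i|\le CB_J,\qquad|Ee_i|\le C\omega/N_J+C\varepsilon B_J\le CB_J/\sqrt m .$$
The least squares inequality, (S5) and the mean value theorem imply
$$c|\hat\eta_J-\eta|\le2\sup_{\eta'}\Big|m^{-1}\sum_ie_i^\top\partial f_i(\eta')\Big|.$$
The summands are bounded by $CB_J$ and are $CB_J$-Lipschitz in $\eta'$. Apply Hoeffding's inequality on a net of mesh $1/m$. Outside probability $Cm^{p+2}e^{-c\log^2m}$, this gives
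$$|\hat\eta_J-\eta|\le B_J\log m/\sqrt m=\sigma_J .$$

There are $O(T)$ values of $J$, so these bounds hold simultaneously with overwhelming probability. On that event $J_*$ passes the selection rule. The selected index is then at least $J_*$, and $|\tilde\eta-\hat\eta_{J_*}|\le2\sigma_{J_*}$. ∎

### S2.2 Proof of Theorem 1

By Proposition 2(b), $H_l(Y_i)-R_iY_i^l\to0$ in every $L^n$, uniformly in $i$. To see this, note that regular $Y_i$ have Gaussian tails, and that $|H_l|\le CS$. An outlying $Y_i$ falls in $[-\sqrt S,\sqrt S]$ with probability at most $e^{-cS^2}$, and misrecorded areas contribute $O(\varepsilon S^n)$.

Differentiating the normal density shows likewise that $E_\psi H_l(Y_i)-E_\psi Y_i^l\to0$ with all derivatives, uniformly on $\Psi$. Therefore, for $0\le k\le3$,
$$\sup_\Psi|\partial^kU_i-R_i\partial^k\dot\ell_i|\to0\ \text{ in every }L^n,\qquad\sup_\Psi|\partial^kU_i|\le CS.\tag{S6}$$
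Exact centering in regular areas and Proposition 2(b) give
$$EU_i(\psi)=o(m^{-b}e^{-S^2/2})+O(\varepsilon S)=o(m^{-1/2}).\tag{S7}$$
By (S6), (S7) and the Marcinkiewicz–Zygmund inequality,
$$\bar U(\psi)=m^{-1}\sum_iR_i\dot\ell_i(\psi)+o(m^{-1/2})\quad\text{in every }L^n.\tag{S8}$$

Here $J_*=J_T$ for large $m$, and Proposition 1(b) gives $m^{-1/2}\log m\le\sigma\le m^{-1/2+o(1)}$. By Lemma S1, Bernstein's inequality and (S6), the following hold with overwhelming probability:

- $|\tilde\psi-\psi|\le3\sigma$;
- $|(\rho\mathcal I)^{-1}\bar U(\psi)|\le\sigma/2$;
- $\partial\bar U=-\rho\mathcal I+o(1)$ uniformly within distance $7\sigma$ of $\psi$.

On this event, $\psi'\mapsto\psi'+(\rho\mathcal I)^{-1}\bar U(\psi')$ is a contraction of the ball of radius $\sigma$ about $\psi$. Its fixed point is feasible in (3), so $\bar U(\hat\psi)=0$.

Since $|\hat\psi-\psi|\le7\sigma$, it follows that $\hat\psi-\psi=\{\rho\mathcal I+o(1)\}^{-1}\bar U(\psi)$. The exceptional event is negligible because $\Psi$ is bounded. Now (S8) gives (4), and Lyapunov's theorem gives asymptotic normality. ∎

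### S2.3 Proof of Theorem 2

By Lemma S1 and (3), $|\hat\psi-\psi|\le7\sigma_{J_*}$ with overwhelming probability. Also $J_*\ge\min(\Delta,2T/\pi)-C$, so Proposition 1(b) gives $\sigma_{J_*}\le m^{-b}e^{-K_T(\Delta)+CT}$. This proves the upper bound.

For the lower bounds, we show that no filter is substantially better and then pass to two hypotheses by convex duality. This general strategy goes back to Donoho and Liu (1991); Polyanskiy and Wu (2019) combine it with complex analysis. The extremal estimate needed here is the following. Write $\phi$ for the standard normal density and $\operatorname{osc}$ for supremum minus infimum.

**Lemma S2.** *Let $0\le\Delta\le2S/\pi-2$ and $\mathcal E=\{x\in\mathbb R:|x|\ge\Delta\}$. Let $g$ be real, and suppose that $P=g*\phi$ has $\operatorname{osc}_{\mathcal E}P\le1$. Assume one of the following:*

*(i) $\|g\|_\infty\le e^{S^2/2}$, in which case set $\tau=0$;*

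*(ii) $\|g\|_{L^2(N(0,1+a))}\le e^{S^2/2}$, in which case set $\tau=1/(6+12a)$.*

*Then $\operatorname{osc}_{\mathbb R}P\le\exp\{(1+\tau)K_S(\Delta)+CS\}$, uniformly for bounded $a\ge0$.*

*Proof.* **Step 1: growth.** The function $P$ is entire, and $|\phi(x+\mathrm iy)|=e^{y^2/2}\phi(x)$. In case (ii), use the Cauchy–Schwarz inequality and
$$\int\frac{\phi(t-x)^2}{\phi(t;0,1+a)}dt=\frac{1+a}{\sqrt{1+2a}}\,e^{x^2/(1+2a)}.$$
In both cases, $|P(x+\mathrm iy)|\le C\exp(S^2/2+y^2/2+3\tau x^2)$.

Put $r=(\Delta+1)/S$ and $\tau'=\tau(1+1/S)$. Let $f$ be the even or the odd part of $P(Sz+1)-P(Sz)$. Then $|f(x)|\le1$ for real $|x|\ge r$, and
$$\log|f(x+\mathrm iy)|\le S^2\{(1+y^2)/2+3\tau'x^2\}+CS.\tag{S9}$$
Moreover, $f(z)^2=\Theta(z^2)$ for an entire function $\Theta$.

**Step 2: transfer to a strip.** Put $c=\pi/2$ and $s=cr\in(0,1)$. On the strip $0\le\operatorname{Im}\zeta\le1$, define
$$X(\zeta)=\zeta^2\Big(1+\frac{s^2}{\sinh^2c\zeta}\Big),\qquad u(\zeta)=\tfrac12\log|\Theta(X(\zeta))| .$$
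The singularity of $X$ at zero is removable, so $u$ is subharmonic. By (S9), it is bounded above by a multiple of $1+|\zeta|^2$.

On the lower edge, the inequality $\sinh^{-2}t=\coth^2t-1\ge t^{-2}-1$ gives
$$X(x)\ge r^2+(1-s^2)x^2\ge r^2 .$$
Hence $u(x)\le0$.

On the upper edge, $X(x+\mathrm i)=(x+\mathrm i)^2(1-s^2/\cosh^2cx)$. Hence (S9) gives
$$u(x+\mathrm i)\le S^2\Big(1-\frac{s^2}{2\cosh^2cx}+3\tau'x^2\Big)+CS .$$

**Step 3: a harmonic majorant.** Define
$$\mathcal V(\zeta)=\operatorname{Im}\Big[\zeta+\frac{s^2}2\Big(\frac\zeta{\sinh^2c\zeta}-\frac{\coth c\zeta}c\Big)\Big],\qquad\mathcal W(x+\mathrm it)=3x^2t+t-t^3 .$$
The poles at zero cancel, so both functions are harmonic on the strip. Both vanish on the lower edge. On the upper edge they equal $1-s^2/(2\cosh^2cx)$ and $3x^2$, respectively. All functions involved grow at most polynomially, so the Phragmén–Lindelöf principle yields
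$$u\le S^2(\mathcal V+\tau'\mathcal W)+CS\tag{S10}$$
throughout the strip.

**Step 4: evaluation.** Define $t_0\in(0,1)$ by $\sin ct_0=s$. As $t$ runs from $0$ to $t_0$, the value $X(\mathrm it)=t^2(s^2/\sin^2ct-1)$ moves continuously from $r^2$ to $0$. It therefore takes every value in $[0,r^2]$.

Since $\sin x-x\cos x\le\sin^3x$ on $[0,\pi/2]$,
$$\frac d{dt}\mathcal V(\mathrm it)=1-s^2\frac{\sin ct-ct\cos ct}{\sin^3ct}>0 .$$
Consequently, for $t\le t_0$,
$$\mathcal V(\mathrm it)\le\mathcal V(\mathrm it_0)=\frac{t_0}2+\frac{\sin\pi t_0}{2\pi}=\kappa(r).$$
Also, $\sin x\ge x-x^3/6$ gives
$$\mathcal W(\mathrm it)=t-t^3\le\frac t2+\frac{\sin\pi t}{2\pi}\le\kappa(r).$$

Insert these bounds in (S10), and use $S^2\kappa(r)\le K_S(\Delta)+S$. Adding the even and odd parts, we obtain
$$\sup_{x\in\mathbb R}|P(x+1)-P(x)|\le e^{(1+\tau)K_S(\Delta)+CS}.$$
Every real point reaches $\mathcal E$ in at most $\Delta+1$ unit steps, which proves the lemma. ∎

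Let $\|\cdot\|_*$ be the $L^1$ norm in case (i), and the norm of $L^2(dy/\phi(y;0,1+a))$ in case (ii). Under the pairing $\int gf$, the dual norms are those of Lemma S2.

**Lemma S3.** *In the setting of Lemma S2, let $\nu$ be a signed measure with total mass zero and $\|\nu*\phi\|_*<\infty$. Suppose that its total variation is at most $\omega e^{-(1+\tau)K_S(\Delta)-C'S}$, where $\omega>0$ and $C'$ is sufficiently large. Then there are probability measures $\delta,\delta'$ on $\mathcal E$ with*
$$\|\{\nu+\omega(\delta'-\delta)\}*\phi\|_*<\omega e^{-S^2/2-S}.\tag{S11}$$

*Proof.* As $\delta$ and $\delta'$ range over finitely supported laws on $\mathcal E$, the functions in (S11) form a convex set. Suppose that this set misses the stated open ball. The Hahn–Banach theorem then gives $g$ of dual norm $e^{S^2/2}$ such that $P=g*\phi$ satisfies
$$\int P\,d\{\nu+\omega(\delta'-\delta)\}\ge\omega e^{-S}\quad\text{for all such }\delta,\delta'.$$
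With $O=\max(1,\operatorname{osc}_{\mathcal E}P)$, this implies
$$\int P\,d\nu\ge\omega(\operatorname{osc}_{\mathcal E}P+e^{-S})\ge\omega e^{-S}O .$$
In particular, $O$ is finite. Since $\nu$ has mass zero, Lemma S2 applied to $g/O$ gives $\int P\,d\nu\le\omega e^{(C-C')S}O$. This is a contradiction when $C'>C+1$. ∎

We now prove the lower bounds. If $\Delta>2T/\pi-3$, then $m^{-b}e^{-K_T(\Delta)}\le m^{-1/2}e^{3T}$. The usual parametric lower bound in the uncontaminated model then suffices.

Otherwise, take $\omega=\omega_0m^{-b}$. For $\mathcal P$, take $\varepsilon=\varepsilon_m$ and $\tau=0$. For $\mathcal P_0$, take $\varepsilon=0$ and $\tau$ as in the theorem. Choose $\psi$ with interior $\beta$ and $A=A_U$. Let $\psi'\in\Psi$ differ from $\psi$ in any one coordinate by
$$d=\omega e^{-(1+\tau)K_T(\Delta)-C''T}.$$

In area $i$, center at $x_i^\top\beta$ and divide by $\sqrt{D_i}$. The measure
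$$\nu_i=\rho\{N(\mu_i'-\mu_i,a_i')-N(0,a_i)\}$$
has total variation at most $Cd$, and $\|\nu_i*\phi\|_*<\infty$. In case (ii), $1/(6+12a_i)\le\tau$.

For large $C''$, Lemma S3 applies with $S=T$ and separation $\Delta+1$. Because $|\mu_i'-\mu_i|\le1$, the resulting $\delta_i$ and $\delta_i'$ are admissible under $\psi$ and $\psi'$. Let $p_i$ and $p_i'$ be the two densities contributed by regular and outlying areas together. Then
$$\|p_i'-p_i\|_*\le m^{-1/2}e^{-T}.$$

For $\mathcal P$, the functions $(p_i'-p_i)_+$ and $(p_i-p_i')_+$ have equal mass, at most $\varepsilon_m$. Add the first to $p_i$ and the second to $p_i'$, and complete both to probability densities with a common remainder. The added parts have mass $\varepsilon_m$ and serve as the misrecorded components. The two models now give the same law for the data, so the risk is at least $d/2$ under one of them.

For $\mathcal P_0$, we have $p_i\ge\rho\phi(\cdot;0,1+a_i)$. Hence $\chi^2(p_i'\|p_i)\le e^{-2T}/(\rho m)$, and the divergence between the product laws tends to zero. Le Cam's two-point inequality gives a risk of at least $d/4$ for large $m$. ∎

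### S2.4 Proof of Theorem 3

Conditioning on $R_i=1$ preserves the $L^n$ bounds of Theorem 1, since $\rho$ is bounded away from zero. Given $R_i=1$ and all the data, $\theta_i\sim N(\tilde\theta_i(\psi),s_i^2)$.

(a) The mean squared error equals $s_i^2+E\{(\hat\theta_i-\tilde\theta_i)^2\mid R_i=1\}$. By (4) and Taylor's theorem,
$$\hat\theta_i-\tilde\theta_i=(\partial_\psi\tilde\theta_i)^\top(m\rho\mathcal I)^{-1}\sum_{j\ne i}R_j\dot\ell_j+o(m^{-1/2})\quad\text{in }L^2 .$$
The sum is independent of area $i$, and $(m\mathcal I)^{-1}=\operatorname{diag}(M_1^{-1},v_A)$. Also $\partial_\beta\tilde\theta_i=D_ix_i/V_i$ and $\partial_A\tilde\theta_i=D_i(y_i-x_i^\top\beta)/V_i^2$. The second moment is therefore $g_i/\rho+o(m^{-1})$.

(b) For large $m$, an outlying $\theta_i$ lies outside $\mathcal N_i$. It then belongs to $I_i$ exactly when it belongs to $I_i^D$, which gives exact coverage.

The shrinkage factors lie in a compact subset of $(0,1)$, and both intervals have bounded length. So, with probability tending to one, both intervals lie outside $\mathcal N_i$ in an outlying area and inside it in a regular area. This proves the two claims about the form of $I_i$.

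Now condition on $R_i=1$. If $\theta_i\notin\mathcal N_i$, then $\theta_i\in I_i^B$ forces $|y_i-\theta_i|\ge c\sqrt S-C$. Given $\theta_i$, this has probability $o(1)$, while $I_i^D$ covers with probability $1-\alpha$. Thus $I_i$ covers at least as often as $I_i^B$ for large $m$.

Put $d=(\hat\theta_i-\tilde\theta_i)/s_i$, $e=s_i(\hat A)/s_i-1$ and $t=z(1+e)\{1+\Lambda_i(\hat\psi)/\tilde\rho\}$. The coverage of $I_i^B$ is $E\{\Phi(d+t)-\Phi(d-t)\}$, where $\Phi$ is the standard normal distribution function.

Both $d$ and $e$ are $O(m^{-1/2})$ in every $L^n$. The function $m\Lambda_i$ is uniformly bounded and Lipschitz, and $\tilde\rho$ is consistent by Lemma S1. Taylor's theorem therefore gives the coverage as
$$1-\alpha+2z\phi(z)\Big\{Ee+\frac{\Lambda_i(\psi)}\rho-\frac{z^2Ee^2+Ed^2}2\Big\}+o(m^{-1}).\tag{S12}$$
By (4), $Ee=o(m^{-1/2})$, which proves (b).

(c) Now (S7) gives $EU_j(\psi)=o(m^{-1})$. Evaluate all derivatives at $\psi$, and put $W=-E\partial\bar U$ and $h=W^{-1}\bar U$. Expanding $\bar U(\hat\psi)=0$ and using (S6),
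$$\hat\psi-\psi=h+W^{-1}\big\{(\partial\bar U+W)h+\tfrac12(E\partial^2\bar U)[h,h]\big\}+O(m^{-3/2})\quad\text{in }L^1 .$$
Here $Eh=o(m^{-1})$. Up to $o(m^{-1})$, the mean of the second term is $m^{-1}$ times a smooth function of $W$ and of the averages over $j$ of $\operatorname{Cov}(\partial U_j,U_j)$, $\operatorname{Var}U_j$ and $E\partial^2U_j$. This function is homogeneous of degree $-1$.

By (S6), each argument is $\rho$ times its value for the likelihood score under (1), plus $o(1)$. The bias is thus $\rho^{-1}$ times the leading maximum likelihood bias, and $E\hat A-A=b_A/\rho+o(m^{-1})$. Conditioning on $R_i=1$ changes only one summand, whose mean becomes zero, so the same formula holds conditionally.

Up to $o(m^{-1})$, it follows that
$$\rho Ee=b_A\frac{s_i'}{s_i}+\frac{v_As_i''}{2s_i},\qquad\rho Ee^2=v_A\Big(\frac{s_i'}{s_i}\Big)^2,\qquad\rho Ed^2=\frac{g_i}{s_i^2}.$$
By the definition of $\Lambda_i$, the expression in braces in (S12) is $o(m^{-1})$. ∎

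### S2.5 Proof of Proposition 3

Repeat the construction for $\mathcal P_0$ in Section S2.3 at the given $\psi$, perturbing $A$, with $S=T_2$ and $\tau=D_U/(6D_U+12A)$. Let $r=\limsup\Delta_m/T_2$. When $A/D_U$ is large enough, $(1+\tau)\kappa(r)<1/2$. The two values of $A$ then differ by $d\ge m^{-1+c}$ for some $c>0$, and $d\to0$.

The bound in (S11) is at most $m^{-1}$, so the product laws have $\chi^2$ divergence $O(m^{-1})$. By the Cauchy–Schwarz inequality, an estimator with variance $O(m^{-1})$ has means differing by $O(m^{-1})$ under these laws. For large $m$, its absolute bias is therefore at least $d/3$ under one of them. ∎
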